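# Learning the Optimal Dynamic Policy under Unknown Nonlinear Delayed Impact

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandits in which each arm has a hidden state that accumulates the impact of past allocations. Tang, Ho and Liu introduced this problem and showed how to compete with the best *fixed* allocation. We compete with the optimal *dynamic* policy, when both the law of the hidden state and the reward function are unknown and nonlinear. We assume contraction and Lipschitz continuity, and make no observability assumption.

For $K$ arms with monotone scalar impact and a fixed contraction factor, we show that the minimax regret over $T$ rounds is $\tilde\Theta(K^{1/5}T^{4/5})$. Without monotonicity, every scalar impact can still be learned with regret $\tilde O(K^{1/8}T^{7/8})$, and $\Omega(K^{1/7}T^{6/7})$ is unavoidable. The upper bounds are polynomial in the memory length. With two hidden coordinates, even monotone ones, every algorithm suffers regret $T^{1-o(1)}$. A polynomial learning rate is therefore possible exactly when the hidden impact is one-dimensional.

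## 1 Introduction

Decisions about a population change that population [1, 2]. For example:

- Lending to a group changes its financial health, and hence its future repayment rate.
- Patrolling a district changes its level of deterrence, and hence what later patrols will find.

In both cases the institution does not see the changing quantity and does not know the law that it follows.

Tang, Ho and Liu [3] formulated this as bandit learning with delayed impact of actions. Their algorithm holds an allocation until its impact settles, and has regret $\tilde O(KT^{2/3})$ against the best fixed allocation. They raise the optimal dynamic policy as an alternative benchmark and set it aside, since it is the solution of a control problem with continuous states. Yet a policy maker who may rotate resources needs this benchmark, and it depends on the transients that their algorithm discards.

Competing with it looks hopeless at first. At accuracy $\delta$, a reward depends on the last $\Theta(\log(1/\delta))$ allocations, so there are superpolynomially many histories to explore. Nor can the state be decoded from the rewards: two states may look identical until a particular sequence of allocations is played.

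We show that one-dimensionality alone removes this obstacle. Our algorithm never estimates the hidden state. It names states by short allocation sequences that produce them, and it tests claims that two such sequences produce the same state. Two geometric lemmas show that polynomially many claims suffice. For monotone impact, the resulting regret is optimal in $K$ and $T$ up to logarithms.

**Related work.** Guarantees against the best action sequence are available when the state is a known function of past actions, as in single-peaked and tallying bandits [4, 5]. Weighted tallies are intractable without further assumptions [6]. The model of Mintz et al. [7] has hidden states with nonlinear dynamics, but the dynamics are known. For unknown *linear* latent dynamics with bilinear rewards, Choi et al. [8] obtain $\tilde O(T^{2/3})$ and Hwang et al. [9] obtain $\tilde O(\sqrt T)$. Nonparametric reinforcement learning assumes that the state is observed [10], and standard guarantees under partial observation assume that observations reveal it [11, 12]. To our knowledge, no polynomial rate was known in our setting.

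Our method borrows several ideas. Naming states by access strings is due to Angluin [13], and tracing a wrong prediction to one wrong transition is due to Rivest and Schapire [14]. Optimistic planning with elimination follows Jiang et al. [15]. Lemma 4.3 uses the separators of nested dissection [16]. Our lower bounds are combination locks, in the tradition of [17]. The phases with an approaching stage follow [3].

## 2 Problem Setting

**Action space.** There are $K\ge2$ arms. In round $t$ the learner chooses an allocation $\mathbf p(t)$ in the probability simplex. Each arm $k$ is activated independently with probability $p_k(t)$.

**Delayed impacts of actions.** Arm $k$ has a hidden state $f_k(t)$ in a compact interval of length at most one. It evolves as
$$f_k(t)=F_k\big(f_k(t-1),p_k(t)\big),\qquad |F_k(x,p)-F_k(x',p')|\le\gamma|x-x'|+|p-p'|, \tag{1}$$
where $\gamma\in(0,1)$. We call $H=1/(1-\gamma)$ the memory length. Under a constant allocation $p$, the state converges to the unique fixed point $g_k(p)$ of $F_k(\cdot,p)$. By (1), $g_k$ is $H$-Lipschitz.

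**Definition 2.1.** The impact is *monotone* if each $F_k(\cdot,p)$ is nondecreasing and each $g_k$ is monotone.

The first condition says that a group that starts better off stays better off under equal treatment. It holds automatically when $F_k$ samples a scalar differential equation. The second condition is also assumed in [3, Section 5.2].

**Rewards and regret.** An activated arm yields an observed reward in $[0,1]$, drawn independently with mean $r_k(f_k(t-1),p_k(t))$. The function $r_k$ is 1-Lipschitz in each argument. The learner knows $K$, $T$ and $\gamma$. It does not know $F_k$, $r_k$ or the initial states.

The value of a sequence of allocations is
$$V(\mathbf p(1),\dots,\mathbf p(T))=\sum_{t=1}^T\sum_{k=1}^K p_k(t)\,r_k\big(f_k(t-1),p_k(t)\big),$$
where the states are those generated by that sequence. The regret is
$$\mathrm{Reg}(T)=\max V-\mathbb E\,V(\mathbf p(1),\dots,\mathbf p(T)),$$
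with the maximum over all sequences. Since allocations determine states, this maximum is the value of the optimal dynamic policy that knows the instance.

The main model of [3] has $F_k(x,p)=\gamma x+(1-\gamma)p$, up to a transient of size $\gamma^t$. Its mean rewards have the form $\varrho_k(f_k(t))$, which is the case $r_k=\varrho_k\circ F_k$.

### 2.1 Exemplary Application

In the spirit of [2], let $x$ be the creditworthy share of a group and $p$ its share of loans. A creditworthy member remains so with probability $A(p)$, and any other member becomes so with probability $B(p)$. Then
$$F(x,p)=xA(p)+(1-x)B(p).$$
This impact is monotone if $A$ and $B$ are nondecreasing and 1-Lipschitz with $0\le A-B\le\gamma$. Peer effects make $A$ and $B$ depend on $x$ as well. Our results apply whenever (1) holds, and the lender need not know the functional form.

## 3 Overview of Main Results

We begin by noting that the fixed benchmark is too weak, even for the impact function of [3].

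**Lemma 3.1.** *With two arms and $F_k(x,p)=(x+p)/2$, every fixed allocation can have regret at least $T/9-O(1)$.*

*Proof.* Let $\varrho_k(f)=2/3-|f-2/3|$. In the limit, a fixed allocation with larger share $p$ earns $p^2+(1-p)^2$ per round if $p\le2/3$, and $1-2p/3$ otherwise. Both are at most $5/9$. Alternating between the arms drives the state of the played arm to $2/3$, and earns $2/3$ per round. ∎

**Theorem 3.2 (Informal).** *For fixed $\gamma$, the minimax regret obeys the following bounds.*

| Hidden impact | Upper bound | Lower bound |
|---|---|---|
| scalar, monotone | $\tilde O(K^{1/5}T^{4/5})$ | $\Omega(K^{1/5}T^{4/5})$ |
| scalar, arbitrary | $\tilde O(K^{1/8}T^{7/8})$ | $\Omega(K^{1/7}T^{6/7})$ |
| two-dimensional, monotone | $T$ | $Te^{-O(\sqrt{\ln T})}$ |

Section 4 gives a reduction template and applies it to monotone impact. Section 5 removes monotonicity, and Section 6 gives the lower bounds. Throughout, $\tilde O$ hides powers of $\ln(KHT)$.

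## 4 Bandits with Monotone Impact

### 4.1 A Reduction Template

Fix $n=2^J$ with $J\ge1$, and put
$$\delta=1/n,\qquad h=\lceil H\ln n\rceil,\qquad \tau=2H\delta .$$
Then $\gamma^h\le\delta$. A *scale* is a number $a\in\{\delta,2\delta,4\delta,\dots,1\}$. Its grid $G_a=\{\delta,2\delta,3\delta,\dots,a\}$ has $n_a=a/\delta$ points. Scales are needed only for the sharp dependence on $K$. We drop the index $k$ when discussing one arm.

A *recipe* at scale $a$ is a pair $z=(u;w)$, where $u\in G_a$ and $w$ is a finite word over $G_a$. Its state $x(z)$ is obtained by starting at $g(u)$ and applying the allocations in $w$. We write $zs$ for the recipe $z$ with the word $s$ appended.

The *test* $(z,q)$ gives the arm allocation $u$ for $h$ rounds, then the word $w$, and then $q$. The rest of the budget goes to another arm. The outcome $Y\in[0,1]$ is the arm's reward in the last round, or zero if the arm is not activated. Whatever the past,
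$$\big|\,\mathbb E[Y]/q-r(x(z),q)\,\big|\le\delta,\qquad \mathbb E[Y]\le q. \tag{2}$$

A *link* is an ordered pair of recipes $(z,z')$. It is *true* if $|x(z)-x(z')|\le\tau$.

**Definition 4.1.** A *dictionary* of depth $D\ge1$ specifies, for each scale $a$, a finite set $Z_a$ of recipes, called anchors, and a finite set $\Lambda_a$ of links. All of its recipes have words of length at most $h+1$. Its size is
$$M=\sum_a\frac{|\Lambda_a|+n_a|Z_a|}{a}.$$
A *derivation* of a word $w_1\cdots w_h\in G_a^h$ consists of anchors $z_0,\dots,z_h\in Z_a$ and, for each $i$, a chain of at most $D$ links of $\Lambda_a$ from $z_{i-1}w_i$ to $z_i$. The *suffix* of a link in the $i$-th chain is $w_{i+1}\cdots w_h$.

The dictionary is *complete* for $F$ if every such word, at every scale, has a derivation that uses only true links.

The learner keeps a copy of every $\Lambda_a$ for each arm, and deletes links as evidence against them accumulates.

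Consider a *window* $\omega\in[0,1]^{h+1}$ of consecutive allocations to arm $k$, and let $\mu(\omega)$ be its largest entry. Round each entry up to the grid $G_1$. This gives a word $w$ of length $h$ followed by a letter $q$. Let $a(\omega)$ be the least scale whose grid contains all these letters, so that $a(\omega)\le2\max\{\mu(\omega),\delta\}$. With the estimates $\hat r_k$ computed below, define
$$\mathrm{UCB}_k(\omega)=\max\ \hat r_k(z_h,q),$$
where the maximum is over derivations of $w$ at scale $a(\omega)$ that use surviving links. If there is none, the index is zero and there is nothing to audit.

> **Algorithm 1: Audited UCB**
>
> **Input:** a dictionary. Set $L=hn$ and $\iota=\ln(2KMT)$.
>
> **Initialization.** For each $k$, $a$, $z\in Z_a$ and $q\in G_a$, run the test $(z,q)$ exactly $\lceil3\iota/(q\delta^2)\rceil$ times. Let $\hat r_k(z,q)$ be the average of $Y/q$. Give every link an account with balance zero.
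>
> **Repeat the following phase of $L+7h+2$ rounds.**
>
> 1. *Planning.* Choose $\mathbf p(1),\dots,\mathbf p(h+L)$ to maximize $\sum_{t>h}\sum_kp_k(t)\,\mathrm{UCB}_k(\omega_{k,t})$ to within 1, where $\omega_{k,t}=(p_k(t-h),\dots,p_k(t))$. Fix a maximizing derivation for each window.
> 2. *Approaching and deployment stages.* Play this plan.
> 3. *Audit stage, padded to $6h+2$ rounds.* Draw $t$ uniformly from $\{h+1,\dots,h+L\}$. Draw arm $k$ with probability $\mu(\omega_{k,t})/(h+1)$. Draw $j$ uniformly from $\{1,\dots,hD\}$, and take the $j$-th link $(z,z')$ in the derivation for $\omega_{k,t}$. If no arm or link is drawn, set $X=0$ and skip step 4. Otherwise let $s$ be the link's suffix and $q$ the window's last rounded entry. Run the tests $(zs,q)$ and $(z's,q)$, with outcomes $Y$ and $Y'$, and set
> $$X=\frac{p_k(t)}{\mu(\omega_{k,t})\,q}\,(Y'-Y).$$
> 4. *Update.* Add $X-3\tau$ to the link's account. Delete the link if its balance reaches $4\iota/(a\tau)$, where $a=a(\omega_{k,t})$.

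The draw of the arm is valid because $\sum_k\mu(\omega_{k,t})\le h+1$.

**Theorem 4.2.** *If the dictionary is complete for every $F_k$, then Algorithm 1 satisfies*
$$\mathrm{Reg}(T)=O\!\left(h^2DH\,\delta T+\Big(\frac{h^3D}{H}+hJ\Big)\frac{\iota KM}{\delta^2}\right).$$

*Proof sketch.* True links survive, so the index is optimistic. Any overestimate telescopes into a sum of discrepancies along the links of a derivation, and the audit estimates this sum. Each link can absorb only a bounded total discrepancy before it is deleted. The complete proof is in Appendix A.

### 4.2 A Dictionary of Nearly Quadratic Size

The obvious dictionary links every transition $(u;p)$ to every equilibrium $(u';\varnothing)$. It has $n^3$ links and gives regret of order $T^{5/6}$. We save a factor of $n$ by linking transitions to *other transitions*.

**Lemma 4.3.** *There is a dictionary with $D=J+1$ and $M=O(Jn^2)$ that is complete for every monotone impact.*

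*Proof.* Fix a scale $a$. The anchors are the recipes $(u;\varnothing)$ with $u\in G_a$. Identify the recipe $(u;p)$ with the point $(u,p)\in G_a^2$. Its state is $\Phi(u,p)=F(g(u),p)$.

Partition $G_a^2$ recursively into dyadic square blocks. For a block $Q$, let $\partial Q$ consist of its first and last rows and columns. Include two kinds of links:

- all pairs in $\partial Q'\times\partial Q$, whenever $Q'$ is a child of $Q$;
- all pairs in $\partial(G_a^2)\times Z_a$.

A block of side $2^s$ contributes at most $32\cdot4^s$ links, so each level contributes at most $32n_a^2$. Hence $|\Lambda_a|\le(32J+4)n_a^2$. Since $\sum_an_a^2/a\le2n^2$, we get $M=O(Jn^2)$.

We claim that every $v\in Q$ has a point $v'\in\partial Q$ with $|\Phi(v)-\Phi(v')|\le H\delta$. Indeed, $\Phi$ is monotone in $u$. So $\Phi(v)$ lies between the values at the two ends of the line of $Q$ through $v$ on which $p$ is constant. These ends are joined by a grid path inside $\partial Q$, and $\Phi$ changes by at most $H\delta$ at each step of the path. This proves the claim.

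Start at any point $(u,p)$, which is a block of side one, and apply the claim to its successive ancestors. This gives a chain of at most $J$ true links ending at some $(u',p')\in\partial(G_a^2)$.

The map $F(\cdot,p')$ is a nondecreasing contraction that fixes $g(p')$. Thus $\Phi(u',p')$ lies between $g(u')$ and $g(p')$. It is therefore within $H\delta$ of $g(u'')$ for some $u''\in G_a$, and one more true link reaches an anchor. Repeating this for each letter gives a derivation of any word. ∎

**Theorem 4.4.** *For monotone impact, Algorithm 1 achieves $\mathrm{Reg}(T)=\tilde O(H^3K^{1/5}T^{4/5})$.*

*Proof.* The claim is trivial if $T\le K$. Otherwise, Theorem 4.2 and Lemma 4.3 give $\tilde O(H^3T/n+H^2Kn^4)$. Take $n=\Theta((T/K)^{1/5})$. ∎

## 5 Bandits with General Impact

Without monotonicity the state can overshoot, so there are reachable states that no constant allocation sustains. One might expect some of them to require a long sequence of distinct, precisely chosen allocations. The next lemma shows that alternating between two allocations always suffices.

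Fix a scale $a$, and let $E=g([\delta,a])$, which is a compact interval. Let $S$ be the closure of the set of states reachable from $E$ by words over $G_a$.

**Lemma 5.1 (Two allocations reach every state).** *There are $p_+,p_-\in G_a$ with the following property. For every $j\ge0$, each point of $S$ is within $\gamma^j$ of a state reached from $E$ by a word of length at most $j$ that alternates between $p_+$ and $p_-$.*

*Proof.* Let $\alpha=\min S$ and $\beta=\max S$. Since $G_a$ is finite and $S$ is compact,
$$S=E\cup\bigcup_{p\in G_a}F(S,p).$$
If $\beta\notin E$, choose $p_+\in G_a$ and $x_+\in S$ with $F(x_+,p_+)=\beta$. Otherwise choose $p_+$ arbitrarily. Choose $p_-$ in the same way for $\alpha$.

Define intervals $I_j=[\alpha_j,\beta_j]$ by $I_0=E$ and
$$\beta_{j+1}=\max\{\beta_j,\ \max F(I_j,p_+)\},\qquad \alpha_{j+1}=\min\{\alpha_j,\ \min F(I_j,p_-)\}.$$

*Step 1: Alternating words reach all of $I_j$.* We show by induction that every point of $(\beta_0,\beta_j]$ is reached by an alternating word of length at most $j$ ending in $p_+$. Symmetrically, every point of $[\alpha_j,\alpha_0)$ is reached by one ending in $p_-$.

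Let $y\in(\beta_j,\beta_{j+1}]$. The set $F(I_j,p_+)$ is an interval containing $g(p_+)\in E$ and $\beta_{j+1}$. Hence $y=F(x,p_+)$ for some $x\in I_j$. If $x>\beta_0$, then $x>g(p_+)$, and contraction gives
$$y\le g(p_+)+\gamma\,(x-g(p_+))\le x\le\beta_j,$$
which is false. So $x\in E$ or $x\in[\alpha_j,\alpha_0)$. In either case, appending $p_+$ to the word for $x$ keeps it alternating. The left side is symmetric. In particular, $I_j\subseteq S$.

*Step 2: The intervals exhaust $S$.* Let $d_j=\max\{\beta-\beta_j,\ \alpha_j-\alpha\}$. If $\beta\in E$, then $\beta_{j+1}=\beta$. Otherwise $x_+$ is within $d_j$ of $I_j$, so $\beta_{j+1}\ge\beta-\gamma d_j$. The same holds on the left. Hence $d_{j+1}\le\gamma d_j$, and $d_0\le1$. ∎

The learner does not know $p_+$ and $p_-$, but it can keep all candidate pairs.

**Theorem 5.2.** *For arbitrary scalar impact satisfying (1), Algorithm 1 achieves $\mathrm{Reg}(T)=\tilde O(H^4K^{1/8}T^{7/8})$.*

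*Proof.* For $b,b'\in G_a$, let $Z_a(b,b')$ consist of the recipes whose word alternates between $b$ and $b'$ and has length at most $h$. There are at most $(2h+1)n_a$ of them. Let $Z_a$ be the union of these sets. Include the link $(zp,z')$ whenever $p\in G_a$ and $z,z'$ lie in a common set $Z_a(b,b')$. Then $D=1$ and $M=O(h^2n^5)$.

Apply Lemma 5.1 with $j=h$, and round the initial constant allocation to the grid. This shows that every point of $S$ is within $\delta+H\delta\le\tau$ of $x(z')$ for some $z'\in Z_a(p_+,p_-)$. Every state $x(zp)$ lies in $S$. So every word has a derivation by true links whose anchors all lie in $Z_a(p_+,p_-)$.

Theorem 4.2 now gives $\tilde O(H^3T/n+H^4Kn^7)$. For $T>K$, take $n=\Theta((T/K)^{1/8})$. ∎

## 6 Matching and Separating Lower Bounds

The proofs for this section are in Appendix B. The positive constants $c_\gamma$, $C_\gamma$ and $T_\gamma$ depend only on $\gamma$.

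**Theorem 6.1.** *Let $\gamma\in(0,1)$ and $T\ge\max\{K,T_\gamma\}$. Every algorithm has*

1. *regret at least $c_\gamma K^{1/5}T^{4/5}$ on some instance with monotone impact;*
2. *regret at least $c_\gamma K^{1/7}T^{6/7}$ on some instance with scalar impact.*

Thus Theorem 4.4 is tight in $K$ and $T$, and dropping monotonicity makes the problem polynomially harder. The constructions hide a small bonus that can be reached in two ways. The profitable route has many unknown steps. The other route has one unknown step fewer, but each attempt has a constant cost.

The exponent $4/5$ persists when rewards have exactly the form used in [3].

**Theorem 6.2.** *Let $K=2$, $\gamma\ge3/4$, and let $T$ be sufficiently large. Every algorithm has regret $\Omega(T^{4/5}/\ln^3T)$ on some monotone instance with mean rewards $\varrho_k(f_k(t))$, where each $\varrho_k$ is 1-Lipschitz.*

Finally, one more hidden coordinate rules out every polynomial rate.

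**Theorem 6.3.** *Let $K=2$, $\gamma\in(0,1)$ and $T\ge T_\gamma$. Allow states in $[0,1]^2$, with the maximum norm and the coordinatewise order. Every algorithm has regret at least $Te^{-C_\gamma\sqrt{\ln T}}$ on some monotone instance.*

## 7 Conclusion and Future Work

An institution can learn the optimal sequential intervention at a polynomial rate, without observing the impact of its actions or knowing its law, provided that the impact on each group is a contracting scalar. We determined the optimal rate for monotone impact and showed that the guarantee fails in dimension two.

Three questions remain. For arbitrary scalar impact, we have only located the exponent in $[6/7,7/8]$. We have not optimized the powers of $H$. Our guarantees are statistical, and we do not claim that the planning step is computationally efficient.

## A Proof of Theorem 4.2

The regret is at most $T$, so we may assume $\tau\le1$.

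**Step 1: The estimates are accurate and true links survive.** During initialization, $Y/q$ lies in $[0,1/q]$ and has second moment at most $1/q$. Bernstein's inequality and (2) give
$$|\hat r_k(z,q)-r_k(x(z),q)|\le2\delta, \tag{3}$$
except with probability $2e^{-\iota}$ per estimate.

Now condition on the past and on the draws of an audit. Write $p=p_k(t)$, $\mu=\mu(\omega_{k,t})$ and $a=a(\omega_{k,t})$. Define the *discrepancy* of the audited link as
$$d=r_k(x(z's),q)-r_k(x(zs),q).$$
Since $p\le q$, $p\le\mu$ and $q\ge\delta$, we have $p/(\mu q)\le\min\{1/\mu,1/\delta\}\le2/a$. Using (2) and $(Y'-Y)^2\le Y'+Y$, we get
$$\Big|\mathbb E X-\frac p\mu\, d\Big|\le\frac p\mu\,2\delta,\qquad |X|\le\frac2a,\qquad \mathbb EX^2\le\frac4a. \tag{4}$$

For a true link, contraction gives $|d|\le\tau$ for every suffix. Hence $\mathbb EX\le2\tau$. Put $\eta=a\tau/4$. Then $|\eta X|\le1$, so
$$\mathbb Ee^{\eta X}\le1+2\eta\tau+4\eta^2/a\le e^{3\eta\tau}.$$
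Thus $\exp(\eta\cdot\text{balance})$ is a nonnegative supermartingale. By Ville's inequality, the balance ever reaches $\iota/\eta=4\iota/(a\tau)$ with probability at most $e^{-\iota}$.

Let $\mathcal E$ be the event that (3) holds for all estimates and no true link is deleted. Then $\mathbb P(\mathcal E^c)\le2KMe^{-\iota}=1/T$.

**Step 2: Bounding the error of the index.** Suppose arm $k$ receives a window $\omega$, starting from any state. Let $r^*$ be its mean reward in the last round. Let $(w,q)$ be the rounded window, and take any derivation of $w$.

The state before the last round is within $\gamma^h+H\delta$ of $x(z_0w)$. Therefore
$$|r^*-r_k(x(z_0w),q)|\le3H\delta.$$
The discrepancies of the derivation's links, each taken with its own suffix, telescope:
$$\sum d=r_k(x(z_h),q)-r_k(x(z_0w),q)\in[-1,1]. \tag{5}$$
On $\mathcal E$, it follows that $|\hat r_k(z_h,q)-r^*-\sum d|\le3\tau$.

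Apply this first to a derivation by true links, which exists by completeness and survives on $\mathcal E$. Then apply it to the maximizing derivation, whose sum (5) we call $d_k(\omega)$. On $\mathcal E$ we obtain
$$r^*-(hD+3)\tau\ \le\ \mathrm{UCB}_k(\omega)\ \le\ r^*+d_k(\omega)+3\tau. \tag{6}$$
If no derivation survives, set $d_k(\omega)=0$.

**Step 3: Bounding the total discrepancy.** There are $P\le T/L$ complete phases. For phase $i$, let $X_i$ be its audit score and let
$$\Gamma_i=\sum_{t>h}\sum_kp_k(t)\,d_k(\omega_{k,t}).$$
Each link occurrence in the derivation for $\omega_{k,t}$ is audited with probability $\mu(\omega_{k,t})/(L(h+1)hD)$. By (4),
$$\mathbb E\Gamma_i\le L(h+1)hD\,\mathbb EX_i+2\delta hDL.$$

No balance ever exceeds $4\iota/(a\tau)+2/a\le6\iota/(a\tau)$. Summing over all accounts gives, on every sample path,
$$\sum_{i\le P}X_i\le3\tau P+6\iota KM/\tau.$$
Since $L=h/\delta$ and $\tau=2H\delta$,
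$$\mathbb E\sum_{i\le P}\Gamma_i=O\!\left(h^2DH\delta T+\frac{h^3D\,\iota KM}{H\delta^2}\right). \tag{7}$$

**Wrapping up.** The restriction of the optimal sequence to the first $h+L$ rounds of a phase is a feasible plan. Apply the left inequality of (6) to this plan, and the right inequality to the plan played. On $\mathcal E$, the regret in phase $i$ is at most
$$O(h)+L(hD+6)\tau+\Gamma_i.$$
By (5), $|\sum_i\Gamma_i|\le T$, so the event $\mathcal E^c$ contributes $O(1)$ in expectation.

The last incomplete phase costs $O(hn)$. Since $\sum_{q\in G_a}1/q\le(J+1)n_a/a$, initialization lasts $O(hJ\iota KM/\delta^2)$ rounds. Adding these terms to (7) proves the theorem. ∎

## B Proofs of the Lower Bounds

### B.1 An Information Inequality

Consider a null instance $\nu_0$ and a random instance $\nu_\theta$, both with Bernoulli rewards whose means lie in $[1/4,3/4]$. Along any allocation sequence, suppose their mean rewards differ on at most one arm, and by at most $\delta$. A round is a *hit* if the difference exceeds $1/T$. Certain allocations are designated *costly*.

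**Lemma B.1.** *Let $T\ge200$ and $B\ge4$. Suppose that the optimal value is at least $T/2$ in $\nu_0$, and at least $T/2+B$ in every $\nu_\theta$. Suppose also that every sequence with $c$ costly rounds*

- *has value at most $T/2-c/100$ in $\nu_0$, and*
- *has at most $\pi_1c+\pi_0T$ hits in expectation over $\theta$.*

*Put $N=\min\{\delta^{-2},B/\delta\}/200$. If $\pi_0T\le N$, then every algorithm has regret at least $\min\{B/8,\ N/(100\pi_1)\}$ on one of these instances.*

*Proof.* Suppose the regret in $\nu_0$ is less than $N/(100\pi_1)$. Then $\pi_1\mathbb E_0c\le N$. Under $\nu_0$ the actions are independent of $\theta$, so the expected number of hits is at most $2N$.

Bernoulli laws with means in $[1/4,3/4]$ that differ by $\Delta$ have divergence at most $6\Delta^2$. By the chain rule,
$$\mathbb E_\theta\,\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)\le6(2N\delta^2+1/T)\le0.09.$$
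By Pinsker's inequality, the average total variation distance is at most $1/4$. By Markov's inequality, more than $B/(2\delta)$ hits occur under $\nu_0$ with probability at most $0.02$.

So for some $\theta$, with $\mathbb P_\theta$-probability at least $1/2$ there are at most $B/(2\delta)$ hits. The learner's value is then at most $T/2+B/2+1$, which is at least $B/4$ below the optimum. On every other path its value is at most the optimum. ∎

### B.2 Proof of Theorem 6.1

**Step 1: The null instance.** Take the six intervals $[\frac12+\frac{2i-1}{24},\frac12+\frac{2i}{24}]$ for $i=1,\dots,6$. Name them, from left to right, $I_4,I_1,I_0,I_2,I_3,I_5$. In $\nu_0$, every arm has a constant state and mean reward
$$\tfrac12-\big(\tfrac1{24}-\mathrm{dist}(p,I_0)\big)_+ .$$
An allocation is costly if some arm's share lies in $I_0$. Such a round earns at most $1/2-1/48$, and the optimal value is $T/2$.

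Divide each interval into $n$ open cells of width $2\delta$, where $\delta=1/(48n)$. The parameter $\theta$ consists of an arm $k^*$ and one *key* cell $C_j\subset I_j$ for each $j$, all uniform and independent. Let $q_j$ be the center of $C_j$, and let
$$\kappa_j(p)=(1-|p-q_j|/\delta)_+.$$
Let $\sigma_j$ equal 0 to the left of $C_j$, equal 1 to its right, and be linear on $C_j$.

In $\nu_\theta$ only arm $k^*$ changes. Its state is $\delta y$, with $y=0$ initially, and a bonus is added to its mean reward. In both constructions below, the terms vary in $p$ on disjoint sets. Hence the state map and the reward are 1-Lipschitz in $p$.

**Step 2: Monotone impact.** Let $\lambda=\gamma/5$ and $y^\circ=1-\lambda+3\lambda^2$. For $y\in[0,1]$, define the update and the bonus by
$$y'=\lambda y+(1-\lambda)\sigma_0(p)+\lambda\min\{y,\kappa_1(p)\}+\lambda\min\{(y-\lambda)_+,(1-\lambda-y)_+,\kappa_2(p)\},$$
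$$\text{bonus}=\delta\min\{(\lambda^2-|y-y^\circ|)_+,\ \kappa_3(p)\}.$$
The slope of the update in $y$ lies in $[0,2\lambda]$, and its fixed point is $\sigma_0(p)$. So $[0,1]$ is invariant, (1) holds, and the impact is monotone.

Call an allocation *low* or *high* if it lies to the left or right of $C_0$. A low allocation gives $y'\le2\lambda$, and gives $y'\le\lambda$ unless it lies in $C_1$. A high allocation gives $y'\ge1-\lambda$.

A bonus requires the current allocation to lie in $C_3$ and the state to satisfy
$$1-\lambda+2\lambda^2<y<1-\lambda+4\lambda^2.$$
Suppose neither of the two preceding allocations lies in $C_0$. The later one must be high. If the earlier one is also high, then $y\ge1-\lambda^2\ge1-\lambda+4\lambda^2$. If it is low, then $y\le1-\lambda+2\lambda^2$ unless the two allocations lie in $C_1$ and $C_2$ respectively.

A hit therefore ends one of the patterns
$$(C_0,C_3),\qquad (C_0,*,C_3),\qquad (C_1,C_2,C_3).$$
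At most one arm has a share above $1/2$ in any round. So we may take $\pi_1=2/(Kn^2)$ and $\pi_0=1/(Kn^3)$.

Now give arm $k^*$ the cycle $(q_1,q_2,q_3)$, and give the remaining budget to another arm. After each cycle, $y\ge1-\lambda^2$. The next $q_1$ gives $y\in[2\lambda-2\lambda^3,2\lambda]$, and then $q_2$ gives $y\in[y^\circ-4\lambda^4,y^\circ]$. Every cycle after the first thus has a bonus of at least $\delta\lambda^2/2$. We may take $B=\Omega_\gamma(\delta T)$.

**Step 3: General impact.** For $y\in[-1,5]$, define
$$\begin{aligned}y'={}&2\sigma_1(p)+2\sigma_0(p)-\gamma\min\{(1-|y-1|)_+,\kappa_2(p)\}\\&+\gamma\min\{(1-|y-3|)_+,\kappa_3(p)\}-\gamma\min\{(y-4)_+,\kappa_4(p)\},\end{aligned}$$
with bonus $\delta\min\{(-y)_+,\kappa_5(p)\}$. This satisfies (1). From the order of the intervals:

- $y'\in(0,2)$ only if $p\in C_1$;
- $y'\in(2,4)$ only if $p\in C_0$, or if $p\in C_2$ and $y\in(0,2)$;
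- $y'>4$ only if $p\in C_3$ and $y\in(2,4)$;
- $y'<0$ only if $p\in C_4$ and $y>4$.

A hit therefore ends the pattern $(C_0,C_3,C_4,C_5)$ or the pattern $(C_1,\dots,C_5)$. We may take $\pi_1=1/(Kn^4)$ and $\pi_0=1/(Kn^5)$.

The cycle $(q_1,\dots,q_5)$ visits $y=1,\ 4-\gamma,\ 4+\gamma^2,\ -\gamma^3$, and then has bonus $\gamma^3\delta$. Again $B=\Omega_\gamma(\delta T)$.

**Wrapping up.** Let $s=2$ in Step 2 and $s=4$ in Step 3, and take $n=\lceil(T/K)^{1/(s+3)}\rceil$. For $T\ge T_\gamma$ we have $B\ge4$ and
$$N=\delta^{-2}/200\ge n^2\ge\pi_0T.$$
Lemma B.1 gives regret
$$\Omega_\gamma\big(\min\{T/n,\ Kn^{s+2}\}\big)=\Omega_\gamma\big(K^{1/(s+3)}T^{(s+2)/(s+3)}\big).\qquad∎$$

### B.3 Proof of Theorem 6.2

**Step 1: The instances.** Let $h=\lceil2\log_2T\rceil$, and let $n=2^m=\Theta(hT^{1/5})$ with $m\ge10$. Put $\lambda=(1-1/m)/2$ and $\delta=1/(8mn)$.

Let $\mathcal C\subset[0,1]$ be the Cantor set generated by $x\mapsto\lambda x$ and $x\mapsto\lambda x+1-\lambda$. Its $n$ intervals at level $m$ are separated by gaps of length at least $\lambda^{m-1}/m\ge4\delta$.

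Let $\phi$ equal 0 on $[0,0.2]$, equal $1-\lambda$ on $[0.8,1]$, and be linear in between. The null instance starts at state 0 and has
$$F_1(x,p)=\lambda x+\phi(p),\qquad \varrho_1(x)=\tfrac12+\min\{\delta,(\mathrm{dist}(x,\mathcal C)-0.35\delta)_+\},$$
$$F_2(x,p)=p,\qquad \varrho_2(x)=\tfrac12-\min\{0.1,\ \mathrm{dist}(x,[0,0.1]\cup[0.9,1])\}.$$

A round is costly if $p_1\in(0.2,0.8)$. It then loses at least $0.02$ on arm 2. After $h$ rounds none of which is costly, the null state of arm 1 is within $\lambda^h\le T^{-2}$ of $\mathcal C$ and earns no bonus. For large $T$, the null value is therefore at most
$$T/2-c\,(0.02-h\delta)\le T/2-c/100.$$

Choose $x^*$ uniformly among the right endpoints of level-$m$ intervals that lie in $[1-\lambda,1)$. Independently, choose $q_1$ and $q_2$ uniformly among the centers of $n$ disjoint cells of width $2\delta$ in $[0,0.05]$ and in $[0.05,0.1]$, respectively. The instance $\nu_\theta$ adds two bumps to $F_1$:
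$$\tfrac14\big(\delta-\max\{|x-x^*|,|p-q_1|\}\big)_++\tfrac14\big(\delta-\max\{|x-\lambda x^*-\tfrac\delta4|,|p-q_2|\}\big)_+ .$$
The slope in $x$ stays in $[0,3/4]$, and the fixed point remains $\phi(p)/(1-\lambda)$. So the impact is monotone.

**Step 2: Counting hits.** Along any sequence, the state in $\nu_\theta$ exceeds the null state by $\Delta_t$, where
$$\Delta_t=\lambda\Delta_{t-1}+(\text{bump in round }t)\in[0,\delta/2].$$
Neither bump can be positive in two consecutive rounds, because the new state lies outside that bump's support.

Consider the last $h$ rounds. If no bump was positive, then $\Delta_t\le\lambda^h$ and there is no hit. If only one of the two bumps was ever positive and no round was costly, then both states are within
$$\frac{\delta/4}{1-\lambda^2}+2\lambda^h<0.35\delta$$
of $\mathcal C$, and again there is no hit.

Given the allocation sequence, a positive bump in a given round determines its key. It also determines $x^*$ up to $O(1)$ choices, since the state is within $\delta/2$ of the null state. Hence we may take $\pi_1=O(h^2/n^2)$ and $\pi_0=O(h^2/n^3)$.

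**Wrapping up.** Play $p_1=1$ for $h$ rounds. Then play $m$ allocations from $\{0.1,1\}$ that bring the state within $\lambda^h$ of $x^*$. Finally play $q_1$ and $q_2$. The state is now within $\lambda^h$ of $\lambda^2x^*+(1+\lambda)\delta/4$.

The gap of $\mathcal C$ to the right of $\lambda^2x^*$ has length at least $4\lambda^2\delta\ge0.81\delta$. So the state is at distance at least $0.36\delta$ from $\mathcal C$, and its bonus is at least $\delta/100$. Repeating this cycle gives $B=\Omega(\delta T/h)$.

For large $T$ we have $N=\delta^{-2}/200\ge\pi_0T$ and $N/\pi_1=\Omega(n^4)$. Lemma B.1 gives regret $\Omega(T^{4/5}/\ln^3T)$. ∎

### B.4 Proof of Theorem 6.3

Let $m=\lceil\sqrt{\ln T}\rceil$, $n=\lceil(2T)^{1/m}\rceil$ and $\delta=1/(4mn)$. Put $b_j=(j-1)/(2m)$. For $j=1,\dots,m$, divide $(b_j,b_{j+1})$ into $n$ open cells of width $2\delta$. Choose a key cell $C_j$ uniformly and independently, and define $q_j$ and $\kappa_j$ as in Section B.2.

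Rewards are Bernoulli, and arm 2 always has mean $1/2$. Arm 1 starts at $x=(0,0)$ and has
$$F(x,p)=\Big(p,\ \gamma\sum_{j=1}^m\min\{\psi_j(x),\delta\kappa_j(p)\}\Big),\qquad r(x,p)=\tfrac12+\min\{\delta,\ x_2,\ (x_1-b_m)_+\}.$$
Here $\psi_1(x)=(x_1-\frac12)_+$, and $\psi_j(x)=\min\{x_2,(x_1-b_{j-1})_+\}$ for $j\ge2$. The map $F$ satisfies (1) and is nondecreasing in $x$. Its fixed point is $g(p)=(p,0)$. So the impact is monotone.

If $x_2>0$ after some round, then that round's allocation lies in a key cell $C_j$. If moreover $j\ge2$, then $x_2>0$ after the preceding round too, and that round's allocation lies in a key cell of index at least $j-1$. A positive bonus is therefore preceded by an unbroken run of allocations in key cells that visits all $m$ of them.

In particular, for each $j$, the most recent allocation in $(b_j,b_{j+1})$ lies in $C_j$. So for a given sequence and round, at most one of the $n^m$ key tuples gives a bonus.

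Until the first positive bonus, the observations have the same law as when all means equal $1/2$. Hence, with probability at least $1-Tn^{-m}\ge1/2$, the learner never receives a bonus and its value is $T/2$.

The cycle $(1,q_1,\dots,q_m)$ earns an additional $\gamma^m\delta$ every $m+1$ rounds. For some choice of keys, the regret is thus at least
$$\frac{\gamma^m\delta}{2}\Big\lfloor\frac{T-1}{m+1}\Big\rfloor\ \ge\ Te^{-C_\gamma\sqrt{\ln T}}.\qquad∎$$
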